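# Order-optimal adaptive tracking of bounded reference signals for smooth, stable and invertible plants under quantized observations

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper studies adaptive tracking of a known bounded reference signal when the output of an unknown plant is seen only through a fixed quantizer. The plant may be nonlinear, of infinite order and non-minimum phase. It must have fading memory, be continuously differentiable and be incrementally invertible in $\ell^2$. The inputs are bounded, and the output noise is i.i.d. with a known positive continuous density.

In this setting we determine, up to multiplicative and additive constants, which expected regrets are attainable. For a random open-loop input with law $\pi$, let
$$\Gamma_n=-\ln\mathbb E_\pi\exp(-\text{squared tracking error up to time }n).$$
Every $\pi$ yields a controller with regret at most $c(\Gamma_n+1)$. Conversely, every controller yields a $\pi$ for which $\Gamma_n$ is at most $c$ times its regret. Both statements hold for each plant and each horizon, with $c$ uniform on compact sets of plants.

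Two consequences follow. For any family within such a compact set that can track the reference exactly, the minimax regret is given up to constants by the metric entropy of the ideal inputs. Under Gaussian noise, one binary sensor is as good as exact output measurements, again up to constants.

## 1 Introduction

An adaptive controller has to learn while it acts. The price of learning is the regret, the accumulated tracking cost in excess of the noise variance. For linear minimum-phase systems with exactly measured outputs, logarithmic regret is classical [2, 3]. Many sensors, however, report only which of a few fixed intervals contains the output.

With such sensors, asymptotically optimal tracking was first obtained for first-order systems [4] and for periodic references [5]. Kong and Wang [1] treated non-periodic, persistently exciting references for second-order regression models, by projecting the estimates onto a known convex set of minimum-phase parameters. They asked how to dispense with the projection and how to reach higher orders.

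Zhang, Zhao and Guo [6] removed excitation conditions when the regressors are assumed bounded. Zhang and Guo [7] handled stable minimum-phase linear systems and arbitrary bounded references, with almost sure regret $O(n^\delta)$ for $\delta>1/2$. For exact outputs, Li [8] obtained regret rates for nonlinearly parameterized minimum-phase systems, which are sharp for the regulator he considers. His model allows process noise and open-loop instability, which the present one does not.

These results give sufficient conditions, one model class at a time. They do not say what it costs to track a given reference, or whether periodicity and quantization affect that cost. An answer has to overcome two difficulties.

- Recursive inversion of an estimated model need not give bounded inputs, and a non-minimum-phase plant has no stable causal inverse.
- A general reference does not identify the plant. A sharp bound can charge only for what must be learned to track that particular reference.

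The contributions are as follows.

i) **Model and problem.** We treat every known bounded reference and every continuously differentiable fading-memory plant that is incrementally invertible (Assumptions 1–4). For stable linear plants, invertibility means that there is no zero on the unit circle. The controller is not told the order, the delay, the control direction or a set containing the plant.

ii) **Method.** The controller averages bounded open-loop input sequences with slowly changing weights, so its input is bounded by construction. The weights are updated through a model of the plant's increments that needs only a fixed accuracy. A test statistic searches for such a model. No projection or probing signal is used.

iii) **Results.** Theorems 1 and 2 show that, up to constants, feedback controllers and distributions on open-loop inputs are equivalent. Theorem 3 gives the minimax regret of every subfamily of a compact set of plants. For compact families of stable linear plants of any fixed order without unit-circle zeros, and a large enough input range, the regret is $O(\ln n)$ for every bounded reference. This answers both questions of [1] for the accumulated index.

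Several ingredients are borrowed. Exponential weighting and its analysis come from [10, 11], and entropy characterizations of cumulative risk in passive estimation from [9]. Searching a dense list of designs goes back to Mårtensson [12], and our schedule follows Levin [13]. The lower bound uses the "ghost data" argument of Chen et al. [14]; see also [15]. The minimax version of $\Gamma_n$ is a smoothed logarithm of their fractional covering number, which for general bandit problems determines the complexity only up to an exponential gap. The main new result is Theorem 1, which shows that adaptive tracking has no such gap.

Section 2 formulates the problem and Section 3 gives the algorithm. Section 4 contains the main results, Section 5 evaluates them in examples, and Section 6 concludes.

**Notations.** For a sequence $v$ and $I\subset\mathbb Z$, let $\|v\|_I^2=\sum_{k\in I}v^2(k)$, $\|v\|_n=\|v\|_{[1,n]}$ and $\|v\|=\|v\|_{\mathbb Z}$. Time intervals consist of integers. We write $A\asymp B$ if $A/B$ lies between two positive constants, and $\mathrm{KL}$ for relative entropy. We use the Gibbs variational formula: for a probability measure $\pi$ and bounded measurable $Y$,
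$$-\ln\int e^{-Y}d\pi=\min_\nu\Big\{\int Y\,d\nu+\mathrm{KL}(\nu\|\pi)\Big\},\tag{1}$$
where $\nu$ ranges over probability measures.

## 2 Problem formulation

Consider the system
$$y(k)=g(u(k),u(k-1),\ldots)+w(k),\qquad S(k)=\sum_{p=1}^m I_{\{y(k)>C_p\}},\qquad k\ge1.\tag{2}$$
The inputs satisfy $|u(k)|\le M$ for a given $M$, and $u(k)=0$ for $k\le0$. The thresholds $C_1<\dots<C_m$, $m\ge1$, are fixed and known. Only $S(k)$ is observed.

The unknown plant $g$ is a function on $\mathbb X=[-M,M]^{\{0,1,\ldots\}}$, which is compact in the product topology. For $u\in\mathbb U=[-M,M]^{\mathbb Z}$ we write $(Gu)(k)=g(u(k),u(k-1),\ldots)$. The operator of any other function on $\mathbb X$ is likewise denoted by the corresponding capital letter.

Let $\mathcal B$ be the Banach space of continuous functions $\psi$ on $\mathbb X$ with continuous partial derivatives $\partial_i\psi$ and finite norm $\sup|\psi|+[\psi]$, where
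$$[\psi]=\sum_{i\ge0}\sqrt{i+1}\,\sup_{\mathbb X}|\partial_i\psi|.$$

**Assumption 1.** The reference $\{y^*(k)\}_{k\ge1}$ is known, and $|y^*(k)|\le\bar y^*$.

**Assumption 2.** $g\in\mathcal B$.

**Assumption 3.** There is $\mu>0$ such that $\|Gu-Gv\|\ge\mu\|u-v\|$ whenever $u,v\in\mathbb U$ differ at finitely many times.

**Assumption 4.** The noise is i.i.d. with zero mean and finite variance. Its distribution function $F$ is known and has a continuous, everywhere positive density $f$.

A plant satisfying Assumptions 2 and 3 is called *admissible*.

**Remark 1.** Assumption 2 is a differentiable form of fading memory [17]. It holds for every stable rational transfer function. For such a plant, Parseval's identity gives Assumption 3 as soon as there is no zero on the unit circle. In [1], zeros are excluded from the whole closed disc.

**Remark 2.** Suppose $\sum_i\sqrt{i+1}\,\gamma_i<\infty$. The continuous functions with $|g|\le c_0$, $|\partial_ig|\le\gamma_i$ and $|\partial_i^2g|\le c_0$ for all $i$ form a relatively compact subset of $\mathcal B$. Indeed, these functions are equicontinuous, and so are their derivatives $\partial_i g$, which are uniformly approximated by difference quotients. The Arzelà–Ascoli theorem applies, and the tails of $[g]$ are uniformly small. Assumption 3 with a fixed $\mu$ is preserved under limits in $\mathcal B$, by Proposition 1 i) below.

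**Problem.** Let $J(k)=\mathbb E[(y(k)-y^*(k))^2]$. Choose $u(k)$ from $S(1),\ldots,S(k-1)$, possibly with independent randomization, so as to minimize the regret
$$R_n(g)=\sum_{k=1}^n\big(J(k)-\mathbb Ew^2(1)\big)=\mathbb E\|Gu-y^*\|_n^2 .$$

The answer will be expressed through a quantity that involves no feedback, noise or sensor. Let $\mathbb A$ be the compact set of $a\in\mathbb U$ with $a(k)=0$ for $k\le0$. A *prior* is a Borel probability measure $\pi$ on $\mathbb A$, and it may depend on the reference. Define
$$\Gamma_n(g,\pi)=-\ln\int_{\mathbb A}\exp\big(-\|Ga-y^*\|_n^2\big)\,\pi(da).\tag{3}$$

## 3 Adaptive control algorithm

First we absorb the sensor into the plant. Put
$$H(z)=\frac1m\sum_{p=1}^m\big(1-F(C_p-z)\big),\qquad \bar g=H\circ g,\qquad r(k)=H(y^*(k)).$$
The function $H$ takes values in $(0,1)$ and has a positive continuous derivative. Given the past, $S(k)/m$ has mean $(\bar Gu)(k)$.

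Next we fix a dictionary $(\hat g_j,\eta_j)_{j\ge1}$. It enumerates all pairs in which $\eta_j\in\{1/2,1/3,\ldots\}$ and $\hat g_j:\mathbb X\to[0,1]$ is a polynomial with rational coefficients in finitely many variables $x_0,\ldots,x_{d_j-1}$, $d_j\geq1$.

The algorithm runs in rounds $\ell=1,2,\ldots$. Round $\ell$ consists of the stages $(\ell,1),\ldots,(\ell,\ell)$, and stage $(\ell,j)$ uses the $j$th pair. A stage may last forever.

**Step 1.** (Initiation) Choose a prior $\pi$. Set $k=1$, $\sigma=0$, $\Lambda(0)=0$ and $\pi_1=\pi$, and enter stage $(1,1)$.

**Step 2.** (Control input) Apply
$$u(k)=\int a(k)\,\pi_k(da)\in[-M,M].\tag{4}$$

**Step 3.** (Conversion of the observation) Form $\xi(k)=S(k)/m-r(k)$ and the predictions
$$\hat e_i(k,a)=(\hat G_iu)(k)-(\hat G_ia)(k),\qquad i\ge1,\ a\in\mathbb A.$$
This is the mean that model $i$ assigns to $\xi(k)$ if $a$ is an input that would have tracked exactly.

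**Step 4.** (Weighting and monitoring) In stage $(\ell,j)$, set
$$\pi_{k+1}(da)\propto\exp\big\{-\eta_j(\xi(k)-\hat e_j(k,a))^2\big\}\,\pi_k(da),\tag{5}$$
$$\Lambda(k)=\ln\sum_{i\ge1}2^{-i}\int\exp\Big\{\sum_{t=1}^k\big[\xi^2(t)-(\xi(t)-\hat e_i(t,a))^2\big]\Big\}\pi(da).\tag{6}$$

**Step 5.** (Update) If $\Lambda(k)-\Lambda(\sigma)\ge2^{\ell-j}$, set $\sigma=k$, reset $\pi_{k+1}=\pi$ and pass to the next stage. In either case, increase $k$ by one and go to Step 2.

**Remark 3.** The input $u(k)$ depends on the reference only through $y^*(1),\ldots,y^*(k-1)$ and the prior law of $(a(1),\ldots,a(k))$. Future reference values are therefore needed only if the prior uses them. For non-minimum-phase plants it typically does, as in stable inversion of a known plant [16].

## 4 Main results

Assumptions 1 and 4 hold throughout. Fix a compact set $\mathcal K\subset\mathcal B$ of admissible plants. It may be a single plant, and the algorithm does not know it. In this section, the constants $c$ and those implicit in $\asymp$ depend only on $\mathcal K$, $M$, $\bar y^*$, $F$, the thresholds and the dictionary. They do not depend on the prior, the particular reference or the horizon.

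On a compact interval containing $[-\bar y^*,\bar y^*]$ and the ranges of all $g\in\mathcal K$, we have
$$0<f_*\le H'\le f^*\tag{7}$$
for some constants $f_*,f^*$. We begin with the properties of the plant that will be used.

**Proposition 1.** Let $u,v\in\mathbb U$ and let $I$ be an interval.

i) For $\psi\in\mathcal B$,
$$\|\Psi u-\Psi v\|\le[\psi]\,\|u-v\|,\qquad \|\Psi u-\Psi v\|_I\le[\psi]\,(\|u-v\|_I+2M).$$

ii) There is $L\ge1$ such that every $g\in\mathcal K$ satisfies $[\bar g]\le L-1$ and
$$\|u-v\|\le L\|\bar Gu-\bar Gv\|\quad\text{if $u,v$ differ at finitely many times},\tag{8}$$
$$\|u-v\|_I\le L\|\bar Gu-\bar Gv\|_I+4ML^2\quad\text{if $I$ is finite}.\tag{9}$$

*Proof.* i) Changing one coordinate at a time and using continuity gives
$$|\psi(x)-\psi(x')|\le\sum_i\sup|\partial_i\psi|\,|x_i-x_i'|.$$
Now apply Minkowski's inequality, together with $\|(u-v)(\cdot-i)\|_I\le\|u-v\|_I+2M\sqrt i$ for the second bound.

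ii) By i), the best constant in Assumption 3 satisfies $|\mu(g)-\mu(g')|\le[g-g']$. It therefore has a positive minimum on $\mathcal K$. Together with (7), this gives (8) and the bound on $[\bar g]$.

For (9), let $v'$ equal $u$ on $I$ and $v$ elsewhere. Before $I$, the sequence $\bar Gv'-\bar Gv$ vanishes. On $I$, it differs from $\bar Gu-\bar Gv$ by at most $2ML$ in norm, by i). After $I$, its norm is at most $2ML$, again by i). Apply (8) to $v'$ and $v$. ∎

Put $\varepsilon=1/(80L^3)$ and $T_j=\lceil64L^4d_j\rceil$. Call the index $j$ *adequate* for $g$ if
$$[\hat g_j-\bar g]<\varepsilon,\qquad \eta_j\le1/(6T_j).$$
For an adequate index, Proposition 1 gives $[\hat g_j]\le L$ and
$$\|u-v\|\le2L\|\hat G_ju-\hat G_jv\|\quad\text{if $u,v$ differ at finitely many times}.\tag{10}$$

**Proposition 2.** There is an integer $K$ such that every $g\in\mathcal K$ has an adequate index $j\le K$.

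*Proof.* The truncations $\bar g(x_0,\ldots,x_{d-1},0,\ldots)$ converge to $\bar g$ in $\mathcal B$. This follows from the uniform continuity of $\bar g$ and of each $\partial_i\bar g$, and from dominated convergence in $i$.

Each truncation is a $C^1$ function on a cube with values in $(0,1)$. Hence it is a $C^1$ limit of rational polynomials with values in $[0,1]$. So every $g\in\mathcal K$ has an adequate index.

Since $H$ is $C^1$, the map $g\mapsto\bar g$ is continuous on $\mathcal B$. The set of plants for which a given $j$ is adequate is thus open in $\mathcal K$, and finitely many such sets cover $\mathcal K$. ∎

The next lemma shows that invertibility survives slowly varying weights. It takes the place of the minimum-phase condition. For linear plants it reflects the exponential decay of inverses of band matrices [20].

**Lemma 1.** Let $j$ be adequate, and let $I$ be a finite interval within a stage that uses the $j$th pair. For every $b\in\mathbb A$, on every sample path,
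$$\|u-b\|_I^2\le32L^2\sum_{k\in I}\int\big|(\hat G_ja)(k)-(\hat G_jb)(k)\big|^2\pi_k(da)+16M^2T_j .$$

*Proof.* Drop the index $j$. Fix $a$, and put $\delta=a-b$, $\Delta=\hat Ga-\hat Gb$ and $\rho_k=(d\pi_k/d\pi)(a)$.

The squared term in (5) lies in $[0,4]$, so $e^{-4\eta}\le\rho_{k+1}/\rho_k\le e^{4\eta}$ within the stage. Since $e^{4\eta T}\le2$,
$$\rho_k\le2\rho_l\qquad\text{for }k,l\in I,\ |k-l|<T.\tag{11}$$

Take a window $W=[s,s+T)\subset I$, and let $\partial W$ consist of its first $d$ and last $d$ points. Let $v$ equal $a$ on $W$ and $b$ elsewhere. Since $\hat g$ depends on $d$ variables and $[\hat g]\le L$, the sequence $\hat Gv-\hat Gb$ has the following properties:

- it vanishes before $s$;
- on $[s,s+d)$ its norm is at most $L\|\delta\|_{[s,s+d)}$;
- on $[s+d,s+T)$ it equals $\Delta$;
- on $[s+T,\infty)$ its norm is at most $L\|\delta\|_{[s+T-d,s+T)}$.

Hence (10) gives
$$\|\delta\|_W^2\le4L^2\big(\|\Delta\|_W^2+L^2\|\delta\|_{\partial W}^2\big).$$

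Multiply by $\rho_s$ and sum over all windows in $I$. Each point lies in at most $T$ windows and in at most $2d$ of the sets $\partial W$. Outside a set $I_0$ of at most $2T$ points near the ends of $I$, each point lies in exactly $T$ windows. Write
$$A=\sum_{k\in I}\rho_k\delta^2(k),\qquad A_0=\sum_{k\in I_0}\rho_k\delta^2(k),\qquad B=\sum_{k\in I}\rho_k\Delta^2(k).$$
By (11),
$$\tfrac T2(A-A_0)\le4L^2(2TB+4dL^2A).$$
As $T\ge64L^4d$, it follows that $A\le32L^2B+2A_0$.

Now integrate with respect to $\pi(da)$. We have $\int A_0\,d\pi\le8M^2T$. Also $\|u-b\|_I^2\le\int A\,d\pi$, by (4) and Jensen's inequality. ∎

We turn to the stochastic estimates. Fix $g\in\mathcal K$, an adequate index $j\le K$, a prior $\pi$ and a horizon $n$. Write $\Gamma=\Gamma_n(g,\pi)$, let $\mathcal F_k$ be generated by $w(1),\ldots,w(k)$, and put
$$e=\bar Gu-r,\qquad \zeta=\xi-e,\qquad D(k,a)=\hat e_j(k,a)-e(k),\qquad V(a)=\|\bar Ga-r\|_n^2 .$$
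Both $e(k)$ and $D(k,a)$ are $\mathcal F_{k-1}$-measurable, and $|D|\le2$. Given $\mathcal F_{k-1}$, the variable $\zeta(k)$ has mean zero and lies in an interval of length one. Hoeffding's lemma gives
$$\mathbb E[\exp(\lambda\zeta(k))\mid\mathcal F_{k-1}]\le\exp(\lambda^2/8),\qquad\lambda\in\mathbb R.\tag{12}$$
Let $\nu$ be the minimizer in (1) for $Y(a)=\|Ga-y^*\|_n^2$. It is deterministic, and
$$\mathrm{KL}(\nu\|\pi)\le\Gamma,\qquad\int V\,d\nu\le(f^*)^2\Gamma.\tag{13}$$

**Lemma 2.** For every interval $I\subset[1,n]$, on every sample path,
$$\int\|D(\cdot,a)\|_I^2\,\nu(da)\le3\varepsilon^2L^2\|e\|_I^2+c(\Gamma+1).$$

*Proof.* We have
$$D(\cdot,a)=\big[(\hat G_j-\bar G)u-(\hat G_j-\bar G)a\big]-(\bar Ga-r).$$
By Proposition 1 i), the bracket has norm at most $\varepsilon(\|u-a\|_I+2M)$ on $I$. By (9),
$$\|u-a\|_I\le L\big(\|e\|_I+\sqrt{V(a)}\big)+4ML^2.$$
Therefore $\|D(\cdot,a)\|_I\le\varepsilon L\|e\|_I+2\sqrt{V(a)}+M$. Square this inequality, integrate and use (13). ∎

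The model error thus enters only as a small multiple of the tracking error. This is why a model of fixed accuracy suffices at every horizon.

**Proposition 3.** Suppose that stage $(\ell,j)$, with the adequate index $j$, occupies the times $(\sigma,\tau]$, where $\tau\le\infty$. Let $I=(\sigma,\min\{\tau,n\}]$. There is a constant $c_1$ such that, on $\{\sigma<n\}$,
$$\mathbb E\big[\|e\|_I^2\mid\mathcal F_\sigma\big]\le c_1(\Gamma+1).$$

*Proof.* Write $\eta=\eta_j$ and $\mathbb E_\sigma=\mathbb E[\,\cdot\mid\mathcal F_\sigma]$. Note that $\{k\in I\}\in\mathcal F_{k-1}$. Put
$$P=\sum_{k\in I}\int D^2(k,a)\,\pi_k(da),\qquad Q=\int\|D(\cdot,a)\|_I^2\,\nu(da).$$

First we bound $P$. Let
$$X_k(a)=(\xi(k)-\hat e_j(k,a))^2-\zeta^2(k)=D^2(k,a)-2\zeta(k)D(k,a),$$
and let $Z_k=\int\exp(-\eta X_k)\,d\pi_k$. Since $\eta\le1/2$ and $|D|\le2$, inequality (12) gives
$$\mathbb E[\exp(-\eta X_k(a))\mid\mathcal F_{k-1}]\le\exp(-\eta D^2(k,a)/2)\le1-\eta D^2(k,a)/4.$$
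Using $-\ln Z_k\ge1-Z_k$, we obtain
$$\mathbb E_\sigma\sum_{k\in I}(-\ln Z_k)\ge\frac\eta4\,\mathbb E_\sigma P.$$
On the other hand, (5) and (1) give
$$\sum_{k\in I}(-\ln Z_k)=-\ln\int\exp\Big(-\eta\sum_{k\in I}X_k\Big)d\pi\le\eta\int\sum_{k\in I}X_k\,d\nu+\mathrm{KL}(\nu\|\pi).$$
The terms containing $\zeta$ on the right have conditional mean zero. Hence
$$\mathbb E_\sigma P\le4\,\mathbb E_\sigma Q+4\Gamma/\eta.\tag{14}$$

Next we close the loop. For $b\in\mathbb A$, Proposition 1 i) gives
$$\|e\|_I^2\le3L^2\|u-b\|_I^2+12M^2L^2+3V(b).$$
Since $\hat G_ja-\hat G_jb=D(\cdot,b)-D(\cdot,a)$, Lemma 1 gives
$$\|u-b\|_I^2\le64L^2\big(P+\|D(\cdot,b)\|_I^2\big)+16M^2T_j .$$
Combine these two bounds and integrate with respect to $\nu(db)$. By (13),
$$\|e\|_I^2\le192L^4(P+Q)+c(\Gamma+1).$$
By (14) and Lemma 2,
$$\mathbb E_\sigma\|e\|_I^2\le960L^4\,\mathbb E_\sigma Q+c(\Gamma+1)\le2880\,\varepsilon^2L^6\,\mathbb E_\sigma\|e\|_I^2+c(\Gamma+1).$$
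Here $T_j$ and $1/\eta_j$ are absorbed in $c$ because $j\le K$. Finally, $2880\,\varepsilon^2L^6=0.45$ and $\|e\|_I^2\le n$, so the first term on the right can be moved to the left. ∎

**Theorem 1 (every prior gives a controller).** Let Assumptions 1 and 4 hold, and let $\mathcal K$ be a compact set of admissible plants. For every prior $\pi$, the algorithm of Section 3 satisfies
$$R_n(g)\le c\,\big(\Gamma_n(g,\pi)+1\big)\qquad\text{for all }g\in\mathcal K,\ n\ge1.$$

*Proof.* We show that $\mathbb E\Lambda(n)$ controls the regret, and then bound $\mathbb E\Lambda(n)$.

For the adequate index $j$,
$$\xi^2-(\xi-\hat e_j)^2=e^2-D^2+2\zeta(e+D).$$
Keep only the term $i=j$ in (6), apply (1) and take expectations. With (13) and Lemma 2, this gives
$$\mathbb E\Lambda(n)\ge\mathbb E\|e\|_n^2-\mathbb E\int\|D(\cdot,a)\|_n^2\,\nu(da)-\Gamma-K\ln2\ge\tfrac12\mathbb E\|e\|_n^2-c(\Gamma+1).\tag{15}$$
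This inequality covers all stages, including those that use a poor model.

For the upper bound, note that $\Lambda$ increases by at most one per step, because $\xi^2\le1$. During any stage $(\ell,i)$ it therefore exceeds its value at the start of that stage by at most $2^{\ell-i}+1\le2^{\ell-i+1}$. Summing over stages gives
$$\Lambda(k)\le2^{\ell+2}\qquad\text{whenever $k$ belongs to round }\ell.\tag{16}$$

For any $i$ and $a$, inequality (12) gives, with the time argument $k$ omitted,
$$\mathbb E\big[\exp\{\xi^2-(\xi-\hat e_i)^2\}\mid\mathcal F_{k-1}\big]\le\exp\{2e\hat e_i-\hat e_i^2/2\}\le\exp\{2e^2\}.$$
So $\exp\{\Lambda(k)-2\|e\|_k^2\}$ is a positive supermartingale.

Let $\ell\ge K$. Consider stage $(\ell,j)$, with $\sigma,\tau,I$ as in Proposition 3 and with threshold $B=2^{\ell-j}$. If $\tau\le n$, then either $\|e\|_I^2\ge B/4$, or the supermartingale has grown over $I$ by a factor of at least $\exp(B/2)$. Proposition 3, optional stopping and Markov's inequality give, on $\{\sigma<n\}$,
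$$\mathbb P(\tau\le n\mid\mathcal F_\sigma)\le\frac{4c_1(\Gamma+1)}B+\exp(-B/2)\le\frac{4c_1(\Gamma+1)+2}{2^{\ell-K}}.$$

Let $\ell_0$ be the least integer for which the last expression is at most $1/4$. Then $\ell_0\ge K$ and $2^{\ell_0}\le c(\Gamma+1)$. Round $\ell$ can be completed only if round $\ell-1$ is completed and stage $(\ell,j)$ then ends. Hence, for $\ell\ge\ell_0$, round $\ell$ is completed by time $n$ with probability at most $4^{-(\ell-\ell_0+1)}$. By (16),
$$\mathbb E\Lambda(n)\le2^{\ell_0+2}+\sum_{\ell>\ell_0}2^{\ell+2}4^{-(\ell-\ell_0)}=2^{\ell_0+3}\le c(\Gamma+1).$$
Combine this with (15) and with $R_n(g)\le f_*^{-2}\,\mathbb E\|e\|_n^2$, which follows from (7). ∎

The converse also applies to controllers that see the unquantized outputs, provided that for some $\kappa$
$$\mathrm{KL}\big(f(\cdot-z)\,\|\,f(\cdot-z')\big)\le\kappa(z-z')^2\qquad\text{for all }z,z'.\tag{17}$$
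Gaussian noise satisfies (17).

**Theorem 2 (every controller gives a prior).** Let Assumptions 1 and 4 hold. For every controller there is a prior $\pi$, not depending on $\mathcal K$, such that
$$\Gamma_n(g,\pi)\le c\,R_n(g)\qquad\text{for all }g\in\mathcal K,\ n\ge1.$$
Under (17), the same is true, with $c=1+\kappa$, for controllers that observe $y(1),\ldots,y(k-1)$.

*Proof.* Feed the controller with artificial observations obtained by quantizing $y^*(k)+w(k)$, as if tracking were perfect. Let $\pi$ be the law of the resulting input sequence. It does not depend on the plant.

Let $\mathbb P_0$ be the joint law of the controller's random seed and the first $n$ artificial observations. Let $\mathbb P_g$ be the corresponding law in the true closed loop.

The probability that $z+w(1)$ falls in a given quantizer cell is a positive $C^1$ function of $z$. Relative entropy is at most the chi-square divergence. So, on the interval used in (7), the relative entropy between the observation laws at $z$ and $z'$ is at most $\kappa'(z-z')^2$ for a constant $\kappa'$. The chain rule gives
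$$\mathrm{KL}(\mathbb P_g\|\mathbb P_0)\le\kappa'R_n(g).$$

The quantity $Y=\|Gu-y^*\|_n^2$ is the same function of the seed and the observations under both laws. By (1),
$$\Gamma_n(g,\pi)=-\ln\mathbb E_0\exp(-Y)\le\mathbb E_gY+\mathrm{KL}(\mathbb P_g\|\mathbb P_0)\le(1+\kappa')R_n(g).$$
For exact observations, feed in $y^*(k)+w(k)$ itself and use (17). ∎

Applying Theorem 1 to the prior of Theorem 2 shows that the algorithm of Section 3 can match any controller up to constants, on all admissible plants at once. In particular, we have the following.

**Corollary 1 (one bit suffices).** Let Assumptions 1 and 4 and condition (17) hold. Take any controller with inputs in $[-M,M]$ that observes the unquantized outputs, and let $R_n'(g)$ be its regret. For any single fixed threshold, there is a controller using only the binary observations such that, on every compact set $\mathcal K$ of admissible plants,
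$$R_n(g)\le c\,\big(R_n'(g)+1\big)\qquad\text{for all }g\in\mathcal K,\ n\ge1.$$

By Remark 3, the binary controller looks no further ahead in the reference than the original one.

Finally, we determine the minimax regret. For an arbitrary nonempty family $\mathcal G\subset\mathcal K$, put
$$R_n^*=\inf_{\text{controllers}}\ \sup_{g\in\mathcal G}R_n(g),\qquad\Gamma_n^*=\inf_\pi\sup_{g\in\mathcal G}\Gamma_n(g,\pi).$$
An *ideal input* for $g$ is a sequence $\bar u_g\in\mathbb U$ with $(G\bar u_g)(k)=y^*(k)$ for all $k\ge1$. When it is used in a prior, its values at $k\le0$ are replaced by zero.

If each $g\in\mathcal G$ has an ideal input, fix one for each. Let $N_n(\delta)$ be the least number of closed $\|\cdot\|_n$-balls of radius $\delta$, centered at these inputs, that cover them. Put
$$E_n=\inf_{\delta>0}\{\delta^2+\ln N_n(\delta)\}.$$

**Theorem 3.** Let Assumptions 1 and 4 hold, and let $\mathcal G$ be a nonempty subset of a compact set $\mathcal K$ of admissible plants. The following hold with constants independent of $\mathcal G$.

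i) $R_n^*+1\asymp\Gamma_n^*+1$. A single prior makes the algorithm attain this order for all $n$.

ii) If every $g\in\mathcal G$ has an ideal input, then $R_n^*+1\asymp E_n+1$.

*Proof.* i) Theorem 2 gives $\Gamma_n^*\le cR_n^*$.

For the other direction, fix $i\ge1$. For each $n$ with $\Gamma_n^*<2^i$, consider the set
$$\{\pi:\ \sup_{g\in\mathcal G}\Gamma_n(g,\pi)\le2^i\}.$$
These sets are nonempty and decrease with $n$. They are weakly compact, because $\mathbb A$ is compact and the integrand in (3) is continuous. So they have a common element $\pi^{(i)}$. If there is no such $n$, choose $\pi^{(i)}$ arbitrarily.

Let $\pi=\sum_i2^{-i}\pi^{(i)}$. Given $n$, take the least $i\geq1$ with $\Gamma_n^*<2^i$. Then, for all $g\in\mathcal G$,
$$\Gamma_n(g,\pi)\le2^i+i\ln2\le4(\Gamma_n^*+1),$$
and Theorem 1 applies.

ii) Proposition 1 and (7) give
$$\|Ga-y^*\|_n+1\asymp\|a-\bar u_g\|_n+1,\qquad a\in\mathbb A.\tag{18}$$
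The uniform prior on the centers of a $\delta$-cover therefore gives $\Gamma_n^*\le\ln N_n(\delta)+c(\delta^2+1)$.

Conversely, let $\gamma=\Gamma_n^*+1$, and take $\pi$ with $\Gamma_n(g,\pi)\le\gamma$ on $\mathcal G$. The set $A_g=\{a:\|Ga-y^*\|_n^2\le\gamma+1\}$ satisfies
$$\pi(A_g)\ge\exp(-\gamma)-\exp(-\gamma-1)\ge\exp(-\gamma-1).$$
By (18), $A_g$ lies within distance $\delta=c\sqrt\gamma$ of $\bar u_g$.

Ideal inputs at mutual distances greater than $2\delta$ have disjoint sets $A_g$, so there are at most $\exp(\gamma+1)$ of them. A maximal such collection is a $2\delta$-cover. Thus $E_n\le4\delta^2+\gamma+1\le c\gamma$, and i) completes the proof. ∎

**Corollary 2.** Under Assumptions 1 and 4, there is one controller that achieves
$$\frac1n\sum_{k=1}^nJ(k)\to\mathbb Ew^2(1)$$
for every admissible plant that has an ideal input.

*Proof.* Continuous functions on $\mathbb X$ form a separable space in the supremum norm. So there is a sequence $g_i$ of such plants that is dense among them in that norm. Let $\pi$ give mass $2^{-i}$ to $\bar u_{g_i}$. By Proposition 1 i),
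$$\Gamma_n(g,\pi)\le i\ln2+\big(\sqrt n\,\sup|g-g_i|+2M[g]\big)^2\qquad\text{for every }i.$$
Hence $\Gamma_n(g,\pi)=o(n)$. Apply Theorem 1 with $\mathcal K=\{g\}$. ∎

## 5 Examples

We evaluate the results analytically for two families. Constants may now depend on the data of the example, and $n\ge2$.

**Example 1 (linear plants of any order).** Let $G_\theta=B(z)/A(z)$, where $z$ is the backward shift, $A(0)=1$, and $\theta$ collects the coefficients. Let $\theta$ range over a compact set $\Omega\subset\mathbb R^d$ on which $A$ has no zero in $|z|\le1$ and $B$ has no zero on $|z|=1$. The set $\Omega$ need not be convex. These plants form a compact set of admissible plants.

Extend $y^*$ by zero, and expand $A/B$ in its Laurent series on the unit circle. Then $\bar u_\theta=(A/B)y^*$ tracks exactly. The Laurent coefficients depend smoothly on $\theta$ as elements of $\ell^1(\mathbb Z)$. So $\theta\mapsto\bar u_\theta$ is Lipschitz into $\ell^\infty$ on a small compact neighborhood $\Omega'$ of $\Omega$. Assume that $M$ bounds all these inputs.

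Let $\pi$ be the law of $\bar u_{\theta'}$, with $\theta'$ uniform on $\Omega'$. For $\theta\in\Omega$, the event $\|\theta'-\theta\|\le n^{-1/2}$ has probability at least a constant times $n^{-d/2}$. On this event the tracking error is bounded, by (18). Hence $\Gamma_n(g_\theta,\pi)\le\frac d2\ln n+c$, and Theorem 1 gives
$$\sup_{\theta\in\Omega}R_n(g_\theta)=O(\ln n)\qquad\text{for every bounded reference.}$$
If all the plants are minimum phase, $\bar u_\theta$ is causal in $y^*$, and the controller needs no reference value beyond $y^*(k)$ at time $k$.

This order is optimal if $\Omega$ has an interior point and $\liminf\|y^*\|_n^2/n>0$. The latter condition follows from the excitation condition of [1]. Indeed, rescaling $B$ produces a segment of ideal inputs of length at least a constant times $\sqrt n$ for large $n$. So $E_n$ is at least a constant times $\ln n$, and Theorem 3 applies.

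**Example 2 (the cost of non-periodicity).** Fix integers $d\ge1$ and $s\ge2$. Let $\mathcal H$ consist of the $h\in C^s(\mathbb R^d)$ whose partial derivatives of orders $0,\ldots,s$ are bounded by $1/(2d)$. Define $z=G_hu$ as the bounded solution of
$$z(k)=u(k)+h(z(k-1),\ldots,z(k-d)).$$
It exists and is unique, because the recursion is a contraction in the supremum norm.

The sensitivity to an input $i$ steps back is at most the $i$th coefficient of $\big(1-\frac1{2d}(x+\dots+x^d)\big)^{-1}$. These coefficients are at most one and decay exponentially. Differentiating the recursion twice gives $|\partial_i^2g_h|\le d$. Solving it for $u$ gives Assumption 3 with $\mu=2/3$. By Remark 2, Theorem 3 applies to this family.

Let $|y^*|\le M-1$, with $y^*$ extended to $k\le0$ under the same bound. Put $\mathcal Y(k)=[y^*(k-1),\ldots,y^*(k-d)]^\intercal$. The ideal inputs are
$$\bar u_h(k)=y^*(k)-h(\mathcal Y(k)).$$

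**Proposition 4.** In Example 2, suppose that for some $\alpha>0$:

- (a) for every $t\in(0,1]$, the vectors $\mathcal Y(k)$, $k\geq1$, meet $O(t^{-\alpha})$ cubes of the grid of mesh $t$;
- (b) for $t=n^{-1/(2s+\alpha)}$, each cube contains $\mathcal Y(k)$ for $O(nt^\alpha)$ indices $k\le n$, uniformly over the cubes.

Then $R_n^*+1\asymp n^{\alpha/(2s+\alpha)}$.

*Proof.* Let $t=n^{-1/(2s+\alpha)}$, so that $nt^{2s}=t^{-\alpha}$. By Theorem 3, it suffices to estimate $E_n$.

The upper bound follows Kolmogorov and Tikhomirov [18]. Consider the occupied dyadic cubes of side $2^{-l}$, for $t/2<2^{-l}\le1$. At the center of each, record every derivative of $h$ of order $i<s$, rounded to a multiple of $2^{-l(s-i)}$.

By Taylor's formula, the record of a parent cube leaves a bounded number of possibilities for that of a child. By (a), there are thus $\exp(O(t^{-\alpha}))$ complete records. Functions with the same record differ by $O(t^s)$ at every $\mathcal Y(k)$. Hence $E_n=O(nt^{2s}+t^{-\alpha})$.

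For the lower bound, divide the cubes of mesh $t$ into $2^d$ classes by the parities of their indices. Some class has occupation numbers $n_i$ with $\sum_in_i\ge2^{-d}n$. Take rescaled copies $\chi_i$ of a smooth bump, equal to one on the $i$th occupied cube of this class and with disjoint supports. For a small constant $\lambda$, every function
$$h_\beta=\lambda t^s\sum_i\beta_i\chi_i,\qquad\beta_i=\pm1,$$
belongs to $\mathcal H$.

Let $\delta^2=2^{-d-2}\lambda^2nt^{2s}$. If the ideal inputs of $h_\beta$ and $h_{\beta'}$ lie in one $\delta$-ball, then
$$\sum_in_iI_{\{\beta_i\ne\beta_i'\}}\le\tfrac14\sum_in_i.$$
For fixed $\beta'$ and uniformly random $\beta$, Hoeffding's inequality bounds the probability of this event by $\exp\big(-\sum_in_i/(8\max_in_i)\big)$.

By (b), $\ln N_n(\delta)$ is therefore at least a constant times $t^{-\alpha}$. Since $E_n\ge\min\{\delta^2,\ln N_n(\delta)\}$, the claim follows. ∎

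The same family of plants now gives different minimax regrets for different references.

*References with finitely many values, periodic or not.* Here $R_n^*+1\asymp\ln n$. There are finitely many vectors $\mathcal Y(k)$, which gives $E_n=O(\ln n)$. Constant functions $h$ give a segment of ideal inputs of length of order $\sqrt n$, and hence the lower bound.

*Sums of sinusoids.* Let $y^*(k)=\sum_{i=1}^qA_i\cos(2\pi\omega_ik)$, with all $A_i\ne0$ and $2q\le d$. For almost every $\omega\in\mathbb R^q$,
$$R_n^*+1\asymp n^{q/(2s+q)}.$$
By the Vandermonde determinant, $\mathcal Y(k)$ is the image of $k\omega \bmod 1$ under a bi-Lipschitz embedding of the $q$-torus. This gives (a) with $\alpha=q$. Condition (b) follows from a theorem of Schmidt [19]: for almost every $\omega$, the number of points $k\omega\bmod1$, $k\le n$, in a box differs from $n$ times its volume by $O((\ln n)^{q+2})$, uniformly over boxes.

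*The reference simulated in [1].* Let $d=2$, $y^*(2k-1)=1$ and $y^*(2k)=2+v(k)$, where the $v(k)$ are drawn in advance, independently and uniformly from $(0,0.1)$. The vectors $\mathcal Y(k)$, $k\ge3$, lie on two segments, so (a) holds with $\alpha=1$. The Chernoff bound and the Borel–Cantelli lemma give (b) almost surely. Thus $R_n^*+1\asymp n^{1/(2s+1)}$ for almost every such reference.

## 6 Conclusion

For smooth, fading-memory and incrementally invertible plants, with bounded inputs and known output noise, the attainable regret of quantized adaptive tracking is determined up to constants by the open-loop quantity (3). When exact tracking is feasible, a reference costs as much as the entropy of the inputs it may require. Periodicity, excitation and minimum phase are not needed for this conclusion. Under Gaussian noise, quantization changes only the constants.

The results concern the expected accumulated index. They do not assert convergence of $J(k)$ at individual times or consistency of parameter estimates. The dictionary search can make the constants very large, and no claim of computational efficiency is made.

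Two questions remain: i) whether the equivalence can be sharpened to an exact asymptotic constant involving the Fisher information of the sensor; ii) whether it extends to plants that are only Lipschitz, for which Proposition 2 is not available.
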